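# Learning many-body Hamiltonians as fast as a single qubit

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficient of a one-qubit Hamiltonian $\lambda Z$ can be learned to error $\epsilon$ with failure probability $\delta$ in total evolution time $(1+o(1))\ln(1/\delta)/(2\epsilon)$, and no faster. We ask when all coefficients of an interacting low-intersection Hamiltonian can be learned simultaneously at this same rate. We prove that this is possible if and only if no three terms multiply to $\pm I$. In that case the optimal time to get all $M$ coefficients right is $(1+o(1))\ln(M/\delta)/(2\epsilon)$. The constant does not depend on the geometry, the degree, or the commutation relations. Three terms that multiply to $\pm I$ necessarily commute, and they slow learning by a factor of at least $\sqrt2$. The factor is exactly $\sqrt2$ for learning qubit frequencies under unknown $ZZ$ crosstalk, and it disappears if backward evolution is available. The algorithm is a single experiment whose probe state is built from the independence polynomial of the Lovász local lemma.

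## 1 Introduction

The basic cost of learning a Hamiltonian $H=\sum_a\lambda_aE_a$ from its dynamics is the total time $T$ for which the unknown evolution runs. Huang, Tong, Fang and Su [1] showed that $T=\mathcal O(\epsilon^{-1}\log\delta^{-1})$ suffices to learn each coefficient of a low-intersection Hamiltonian, independently of the system size. Later work removed the need to know the terms [2, 3, 4], weakened the required control [2, 5], and showed that unstructured Hamiltonians are harder [6].

These results determine $T$ at best up to a multiplicative factor, and the whole price of interactions sits in that factor. The algorithm of [1] treats different patches and different Pauli bases one after another. It pays $\mathcal O(k6^k\mathfrak d^2)$ when each term acts on at most $k$ qubits and overlaps at most $\mathfrak d$ others. The bound of [2] is linear in the number of terms per qubit. The lower bound of [1] involves only one term, and it vanishes when the measurement noise goes to zero.

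For one parameter the exact answer is known. Imai and Hayashi [7] reduced phase estimation to Slepian's concentration problem [8]; see also [9]. For $H=\lambda Z$, the best failure probability is $e^{-(2+o(1))\epsilon T}$. For several parameters, exact constants are known for the mean squared error in particular models [10] and for the variance of one function of the parameters [11]. The authors of [11] leave simultaneous estimation open, because the optimal protocols for different quantities can be incompatible.

This suggests a question. *Can every coefficient of a many-body Hamiltonian be learned as quickly as if it were the only term?* One might expect noncommuting terms to compete for the available time, so that the answer is no.

We show that noncommutativity costs nothing at leading order. The only obstruction is a triple of commuting terms whose product is $\pm I$. Without such a triple, the optimal time for learning all $M$ coefficients is
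$$T=(1+o(1))\,\frac{\ln(M/\delta)}{2\epsilon}.$$
This covers the transverse-field Ising and XY models on any bounded-degree graph without 3-cycles, and the Kitaev honeycomb model. The Heisenberg model is provably slower to learn, because $XX\cdot YY\cdot ZZ=-I$. To our knowledge, these are the first exact leading constants for learning interacting Hamiltonians that hold uniformly in the system size.

The results concern evolution time only. Unlike the algorithm of [1], ours uses ancillas and fast multi-qubit gates, and we do not bound its gate count. It also does not suppress state preparation and measurement (SPAM) error: an error of size $\eta$ in total variation can add $\eta$ to the failure probability.

## 2 Main results

Let $E_1,\dots,E_M$ be known, distinct, non-identity Pauli operators on $N$ qubits. The support of each overlaps the supports of at most $\mathfrak d$ others. The unknown Hamiltonian is $H(\lambda)=\sum_a\lambda_aE_a$ with $|\lambda_a|\le1$. We want to estimate the coefficients in a set $\mathcal A\subseteq[M]$ of $m$ *targets*. The main case is $\mathcal A=[M]$.

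We use the experiments of [1]. An experiment prepares a state with ancillas, interleaves evolutions $e^{-itH}$ with known unitaries, and ends with a POVM. Experiments may be chosen adaptively. The sum of all $|t|$ is at most $T$ along every sequence of outcomes. We require $t\ge0$ unless backward evolution is explicitly allowed.

**Definition 1 (Triangles).** A *triangle* is a set of three terms with $E_aE_bE_{b'}=\pm I$. It is an *obstruction* if at least two of its terms are targets. We write $\tau$ for the largest number of triangles containing one term.

The terms of a triangle commute, and $\tau\le\mathfrak d$. For example, $\{Z_1,Z_2,Z_1Z_2\}$ is a triangle, while $\{X_1,Y_1,Z_1\}$ is not.

**Theorem 2 (Upper bound).** Take

1. $c=1$ if there is no obstruction, or if backward evolution is allowed;
2. $c=\sqrt2$ if every term acts on at most two qubits and every target is a single-qubit $Z$;
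3. $c=\sqrt{2\tau+1}$ in general.

For every $\gamma>0$ there is $L_0=L_0(\mathfrak d,\gamma)$ such that, if $\epsilon T\ge L_0$, one experiment of evolution time $T$ returns estimates with
$$\Pr\big[|\hat\lambda_a-\lambda_a|>\epsilon\big]\le e^{-2(1-\gamma)\epsilon T/c}\qquad\text{for all }a\in\mathcal A .$$

**Theorem 3 (Lower bound).** Let $\epsilon\le1/36$, and suppose that one of the following holds.

1. There are $n$ targets with disjoint supports, and $c=1$. Backward evolution may be allowed.
2. There are $n$ obstructions on disjoint sets of qubits, with two targets chosen in each, and $c=\sqrt2$.

For any algorithm with total evolution time $T$, the worst-case probability of estimating all these targets to error $\epsilon$ is at most
$$\exp\Big(-c_0\,n\,(1+\epsilon T)^{-2}\,e^{-2(1+18\epsilon)\epsilon T/c}\Big),$$
where $c_0>0$ is an absolute constant.

Theorem 3 assumes no noise. To compare the two theorems, let $T_{\rm each}$ be the optimal time for one algorithm to estimate all targets, each with failure probability at most $\delta$. Let $T_{\rm all}$ be the optimal time when the probability that any estimate fails is at most $\delta\le1/2$. Below, $\mathfrak d$ is fixed and $\epsilon\to0$. We take $\delta\to0$ for $T_{\rm each}$ and $m/\delta\to\infty$ for $T_{\rm all}$. The $o(1)$ terms are otherwise uniform in $N$ and in the terms.

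**Corollary 4 (Dichotomy).** If there is no obstruction, or if backward evolution is allowed, then
$$T_{\rm each}=(1+o(1))\frac{\ln(1/\delta)}{2\epsilon},\qquad T_{\rm all}=(1+o(1))\frac{\ln(m/\delta)}{2\epsilon}.$$
Otherwise,
$$\sqrt2-o(1)\le\frac{T_{\rm each}}{\ln(1/\delta)/(2\epsilon)}\le\sqrt{2\tau+1}+o(1).$$

In the first case there is a sharp threshold. For fixed $\gamma\in(0,1)$, time $(1+\gamma)\ln m/(2\epsilon)$ suffices to learn all targets with probability tending to one as $m\to\infty$. With time $(1-\gamma)\ln m/(2\epsilon)$, that probability is at most $\exp(-m^{\gamma/2})$ for small $\epsilon$ and large $m$.

**Corollary 5 (The price of crosstalk).** Suppose every term acts on at most two qubits and the targets are $Z_1,\dots,Z_N$. If at least one term has the form $Z_iZ_j$, then
$$T_{\rm each}=(\sqrt2+o(1))\frac{\ln(1/\delta)}{2\epsilon}.$$
If $\Omega(N)$ terms have this form, then $T_{\rm all}=(\sqrt2+o(1))\ln(N/\delta)/(2\epsilon)$. If none does, both constants equal $1$.

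## 3 Proof ideas

This section is informal. The first three parts concern Theorem 2 and the last concerns Theorem 3. Full proofs are in the appendices.

### 3.1 Reshaping a Hamiltonian into a phase

Let $K$ be the set of vectors $(\operatorname{tr}\rho E_a)_a$ as $\rho$ ranges over states. The reshaping technique of [1] can hold the system in a purification of $\rho$. The evolution then contributes only a phase $e^{-iT\lambda\cdot x}$, with $x\in K$. A similar projection is used in [11].

We let a clock register hold a superposition $\psi(x)$ of such vectors and read off $\lambda$ with a Fourier transform, as in Jordan's gradient algorithm [12]. We therefore need a function $\psi$ supported in $K$ whose Fourier transform has small tails in every coordinate.

### 3.2 Learning a few terms at once

If there are no triangles, $K$ contains the Euclidean unit ball. Probes supported on an inscribed ball were used for mean squared error in [10]. For tail probabilities, consider the function
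$$w_L(q)=\frac{\sinh(L\sqrt{1-q})}{\sqrt{1-q}\,\sinh L}=\prod_{n\ge1}(1-t_nq),\qquad t_n=\frac{1}{1+\pi^2n^2/L^2},\tag{1}$$
which is associated with the Kaiser window [13]. The function $w_L(|x|^2)$ has bandwidth $L$ in each coordinate and has size about $e^{-L}$ outside the unit ball. Truncating it to the ball, with $L\approx\epsilon T$, gives every coefficient a failure probability of about $e^{-2\epsilon T}$.

### 3.3 Learning many terms with an independence polynomial

A radial window fails when $M\gg L$, since its mass then lies outside the ball. Fortunately $K$ is much larger than a ball: it is essentially enough that $\sum_ax_a^2\le1$ in every bounded neighborhood. A product of one-dimensional windows does not give the sharp constant. It can be as large as $e^{-L/2}$ where this local constraint fails.

We need a window that is radial at short distances and factorizes at long distances. We obtain it by replacing each factor $1-t_n|x|^2$ in (1) with the signed independence polynomial of a graph that joins nearby terms. This is the polynomial in Shearer's form of the local lemma [14, 15]. It is quadratic in each $x_a$, so the bandwidth is still $L$. A convexity inequality compares it with a linear polynomial, even beyond its first zero. A screening argument makes the comparison local on any bounded-degree graph, including expanders.

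### 3.4 Establishing the lower bounds

The amplitudes of any algorithm are band-limited functions of $\lambda$. We multiply them by a band-limited prior, as in [17], and bound the fraction of their mass that can lie near the estimate. This bound tensorizes over disjoint blocks, which gives the $\ln M$ term.

For a triangle, the frequencies lie in a tetrahedron. Varying the parameters along a line does not reveal the factor $\sqrt2$. We use the method of analytic discs [16] instead. We construct a complex rational curve whose real branches avoid the error square and apply the maximum principle on it.

## 4 Outlook

The dichotomy is complete, but the constant in the obstructed case is not known in general. For the XYZ chain without fields we have $\tau=1$, so it lies between $\sqrt2$ and $\sqrt3$. The exact rate under a fixed SPAM error $\eta\gg\delta$ is also open.

Our $L_0(\mathfrak d,\gamma)$ is very large, and it would be useful to find the true second-order term. Finally, we do not know how closely the single-qubit Clifford experiments of [1] can approach these limits.

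## A Preliminaries

The *distance* between two terms is their distance in the graph that joins terms with overlapping supports. We write $|x|$ for the Euclidean norm. We regard $\mathbb R^{\mathcal A}$ as a coordinate subspace of $\mathbb R^M$ and write $\mathbb B$ for its unit ball. Define the compact convex sets
$$K=\{(\operatorname{tr}\rho E_a)_{a\in[M]}:\rho\text{ a state}\},\qquad K^{\pm}=\tfrac12(K-K).$$
Both contain $0$. The support function of $K$ is the top eigenvalue $\theta_{\max}(y)$ of $H(y)$. Hence $r\mathbb B\subseteq K$ if and only if $\theta_{\max}(y)\ge r|y_{\mathcal A}|$ for all $y\in\mathbb R^M$.

We use three classical results.

- **Paley–Wiener.** An entire function of exponential type at most $L$ that lies in $L^2(\mathbb R)$ has Fourier transform supported in $[-L,L]$.
- **Lindelöf's maximum principle.** Let $u$ be subharmonic and bounded above on the unit disc. If $\limsup u\le0$ at all but finitely many boundary points, then $u\le0$.
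- **Szarek's inequality [18].** For independent uniform signs $s_i$ and real $y_i$, we have $\mathbb E|\sum_iy_is_i|\ge|y|/\sqrt2$.

## B Learning by reshaping in superposition

### B.1 Finding a ball of expectation values

**Lemma 6.** In each case of Theorem 2 with forward evolution, $c^{-1}\mathbb B\subseteq K$. For every set of terms, $\mathbb B\subseteq K^\pm$.

*Proof.* For a unit vector $x\in\mathbb R^{\mathcal A}$, the operators $\rho_\pm=(I\pm H(x))^2/2^{N+1}$ are states, and
$$\operatorname{tr}\rho_\pm E_a=\pm x_a+2^{-N-1}\sum_{b<b'}x_bx_{b'}\operatorname{tr}\big(\{E_b,E_{b'}\}E_a\big).$$
A summand is nonzero only if $\{a,b,b'\}$ is a triangle and $b,b'$ are targets. So $x\in K$ when there is no obstruction. In every case the sum cancels in $\frac12(\rho_+-\rho_-)$, so $x\in K^\pm$. Convexity gives the whole ball.

In case 2, fix $y$ and take $\rho=2^{-N}(I+\operatorname{sgn}H(y_{\mathcal A}))$, with $\operatorname{sgn}0=0$. The sign is an odd function of the target operators $Z_i$. So $\rho$ is a state, and its Pauli expansion contains only $I$ and products of an odd number of targets. Every non-target term therefore has expectation zero. Szarek's inequality gives $\operatorname{tr}\rho H(y)\ge|y_{\mathcal A}|/\sqrt2$.

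In case 3, let $|y|=1$ and let $\theta$ be a uniformly random eigenvalue of $H(y)$. Then $\mathbb E\theta=0$ and $\mathbb E\theta^2=1$. Also $\mathbb E\theta^3$ is a signed sum of $y_ay_by_{b'}$ over ordered triangles.

Let $\Pi$ be the sum of $y_b^2y_{b'}^2$ over ordered pairs of distinct terms in a common triangle. Such a pair determines its triangle, so Cauchy–Schwarz, applied twice, gives $(\mathbb E\theta^3)^2\le2\tau\Pi$. Moreover $\Pi\le2\tau\sum_by_b^4\le2\tau(1-\Pi)$. Hence $|\mathbb E\theta^3|\le2\tau/\sqrt{2\tau+1}=c-1/c$. Finally,
$$0\le\mathbb E\big[(\theta_{\max}-\theta)(\theta+c)^2\big]=(1+c^2)\theta_{\max}-\mathbb E\theta^3-2c,$$
which gives $\theta_{\max}\ge1/c$. ∎

### B.2 Gluing distant patches

Fix $\gamma\in(0,1)$. Put $\chi=\mathfrak d^2+1$ and $n_0=\lceil\chi^2/\gamma^2\rceil$. Let $G$ be the graph on $\mathcal A$ that joins targets at distance at most $2n_0$. Its degree is bounded in terms of $\mathfrak d$ and $\gamma$.

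**Lemma 7.** Suppose $r\mathbb B\subseteq K$. If $x\in\mathbb R^{\mathcal A}$ satisfies $\sum_{a\in C}x_a^2\le1$ for every clique $C$ of $G$, then $rx\in(1+\gamma)K$. The same holds with $K^\pm$ in place of $K$.

*Proof.* First suppose $x=\sum_jx^{(j)}$, where the $x^{(j)}\in\mathbb B$ have supports at pairwise distance at least 3. Let $Q_j$ be the set of qubits acted on by terms in the support of $x^{(j)}$. No term meets two of the sets $Q_j$.

For each $j$, take a state with expectation vector $rx^{(j)}$ and restrict it to $Q_j$. Form the tensor product of these marginals, with the remaining qubits maximally mixed. A term inside some $Q_j$ keeps its expectation. Every other term acts on a maximally mixed qubit and has expectation zero. So $rx\in K$. For $K^\pm$, apply this construction to both states of each pair.

For general $x$, call $a$ *large* if $|x_a|>\gamma/\chi$, and link large targets at distance at most 2. A connected set of $n_0$ large targets would be a clique of $G$ with $\sum x_a^2>1$. So each component has fewer than $n_0$ members and is a clique of $G$. By the first step, $rx_{\rm large}\in K$.

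Color the remaining targets with $\chi$ colors so that equal colors are at distance at least 3. Apply the first step to each color class, split into singletons. The part of $rx$ on each class lies in $(\gamma/\chi)K$. Adding the parts and using convexity proves the lemma. ∎

### B.3 Executing the experiment

The clock state is supplied by the next theorem, which is proved in Appendix C. The Fourier transform $\hat\psi(\omega)\propto\int\psi(x)e^{i\omega\cdot x}dx$ is normalized to be unitary.

**Theorem 8 (A locally radial window).** For every $\Delta$ and $\gamma>0$ there is $L_1$ with the following property. For every $L\ge L_1$ and every finite graph with vertex set $V$ and maximum degree at most $\Delta$, there is a unit vector $\psi\in L^2(\mathbb R^V)$ such that

1. $\psi(x)=0$ unless $\sum_{a\in C}x_a^2\le1$ for every clique $C$;
2. $\int_{|\omega_a|>L}|\hat\psi(\omega)|^2d\omega\le e^{-2(1-\gamma)L}$ for every $a\in V$.

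*Proof of Theorem 2.* Assume $\gamma<1$. Put $\kappa=1/(c(1+\gamma))$ and $L=(1-\gamma)\kappa\epsilon T$, and take $\psi$ from Theorem 8 for the graph $G$. By Lemmas 6 and 7, every $x$ with $\psi(x)\ne0$ has a state with expectation vector $\kappa x$. Let $|\phi_x\rangle$ be a purification of it, and put $U_x=2|\phi_x\rangle\langle\phi_x|-I$. The reshaped Hamiltonian $\widetilde H_x=\frac12(H+U_xHU_x)$ satisfies
$$\widetilde H_x|\phi_x\rangle=\kappa(\lambda\cdot x)|\phi_x\rangle .$$
The product $(e^{-iHT/2J}U_xe^{-iHT/2J}U_x)^J$ uses evolution time $T$ and equals $e^{-iT\widetilde H_x}$ up to error $\mathcal O(M^2T^2/J)$.

Prepare the clock in the state $\psi$. Controlled on $x$, prepare $|\phi_x\rangle$, apply the product, and undo the preparation. Only known gates are controlled. As $J\to\infty$ the clock state tends to $\psi(x)e^{-i\kappa T\lambda\cdot x}$. With backward evolution we use $K^\pm$, running one state of the pair for time $T/2$ and the other for time $-T/2$. The resulting phase is the same.

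Measure the Fourier variable $\omega$, which has density $|\hat\psi(\omega-\kappa T\lambda_{\mathcal A})|^2$. For each target $a$,
$$\Pr\big[|\omega_a/(\kappa T)-\lambda_a|>(1-\gamma)\epsilon\big]\le e^{-2(1-\gamma)L}.$$
Clip $\omega_a/(\kappa T)$ to $[-1,1]$ and round it to a grid of spacing $\gamma\epsilon$. This gives $\hat\lambda_a$ from a measurement with finitely many outcomes.

It remains to make the clock finite. Partition $\{\psi\neq0\}$ into finitely many Borel cells $X_j$ of diameter at most $h$, and pick $x_j\in X_j$. Use the clock state $\sum_j\|\psi1_{X_j}\|\,|j\rangle$, omitting null cells, with the gates for $x_j$ controlled on $j$. The isometry $|j\rangle\mapsto\psi1_{X_j}/\|\psi1_{X_j}\|$ pulls the measurement back to this register. It maps the final state to within $T\sqrt m\,h+\mathcal O(M^2T^2/J)$ of the ideal one, uniformly in $\lambda$.

For small $h$ and large $J$, the failure probability is thus at most $2e^{-2(1-\gamma)L}$. Running the argument with a smaller $\gamma$ and taking $L_0$ large proves the theorem. ∎

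## C Constructing the window

In this appendix, $B_j(a)$ is the ball of radius $j$ in the graph of Theorem 8. For $v\in[0,\infty)^V$ and $U\subseteq V$, write $v(U)=\sum_{b\in U}v_b$ and
$$P_U(v)=\sum_{I\subseteq U\text{ independent}}\ \prod_{b\in I}(-v_b).$$
Deleting a vertex has the same effect as setting its weight to zero. The polynomial factorizes over sets with no edges between them. For $a\in U$,
$$P_U=P_{U\setminus a}-v_aP_{U\setminus B_1(a)}=P_{U\setminus a}\,(1-v_aR_{a,U}),\qquad R_{a,U}:=\frac{P_{U\setminus B_1(a)}}{P_{U\setminus a}}.\tag2$$
The ratio $R_{a,U}$ does not depend on $v_a$. We call $v$ *admissible on $U$* if $P_W(v)>0$ for all $W\subseteq U$.

### C.1 Comparing with a linear polynomial

The monotonicity facts in the next lemma are standard [14, 15].

**Lemma 9.** Let $v$ be admissible on $U$, and let $W'\subseteq W\subseteq U$.

1. Every $0\le v'\le v$ is admissible on $U$.
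2. On the admissible set, $P_{W'}/P_W$ is nondecreasing in each coordinate. Also $P_W(v)\le e^{-v(W\setminus W')}P_{W'}(v)$.
3. The function $t\mapsto P_W(tv)$ is convex on $[0,1]$.

*Proof.* By (2), lowering one coordinate of an admissible vector cannot decrease any $P_W$. This proves part 1.

For part 2 it suffices to take $W'=W\setminus a$. By induction on $|W|$, the ratio $R_{a,W}$ is nondecreasing and at least 1. So $P_W/P_{W\setminus a}=1-v_aR_{a,W}$ is nonincreasing and at most $1-v_a$.

For part 3, the second derivative is $\sum v_bv_{b'}P_{W\setminus(B_1(b)\cup B_1(b'))}(tv)\ge0$. The sum runs over ordered pairs of distinct nonadjacent vertices of $W$. ∎

Define $\zeta_U(v)=\inf\{z>0:v/z\text{ is admissible on }U\}$. It is nondecreasing in $v$ and in $U$, and $tv$ is admissible on $U$ exactly when $t\zeta_U(v)<1$.

If $\zeta_U(v)>0$, then $P_U(v/\zeta_U(v))=0$. Indeed, some $P_W$ vanishes at that point, and $0\le P_U\le P_W$ there by continuity. We also have
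$$v(C)\le\zeta_U(v)\le v(U)\qquad\text{for every clique }C\subseteq U.\tag3$$
The first inequality holds because $P_C=1-v(C)$. The second holds because, up to its first zero, $P_U(tv)$ lies above its tangent $1-tv(U)$. Finally,
$$v_aR_{a,U}(v)\le\zeta_U(v)\qquad\text{if }\zeta_U(v)<1.\tag4$$
To see this, note that (2) and Lemma 9 give $v_aR_{a,U}(v)\le v_aR_{a,U}(v/z)<z$ for every $z\in(\zeta_U(v),1]$.

The next inequality allows one weight to be arbitrarily large.

**Lemma 10 (Chord inequality).** If $a\in U$ and $v$ is admissible on $U\setminus a$, then
$$|P_U(tv)|\le|1-t\zeta_U(v)|\qquad\text{for }0\le t\le1.$$

*Proof.* We may assume $\zeta_U(v)>0$. Put $t_*=1/\zeta_U(v)$. For $t\le t_*$, convexity gives $0\le P_U(tv)\le1-t/t_*$.

Now let $t_*<t\le1$, and put $\alpha=t/t_*$. Write $f(s)=P_{U\setminus a}(sv)$ and $g(s)=P_{U\setminus B_1(a)}(sv)$, so that $P_U(sv)=f(s)-sv_ag(s)$ and $f(t_*)=t_*v_ag(t_*)$. Since $g/f$ is nondecreasing, $P_U(tv)\le0$. Since $g$ is nonincreasing,
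$$-P_U(tv)\le tv_ag(t_*)-f(t)=\alpha f(t_*)-f(t)\le\alpha-1 .$$
The last step uses the convexity of $f$ and $f(0)=1$. ∎

### C.2 Screening distant coordinates

Fix $0<\beta\le1/8$. Put $\Lambda=\beta^{-(\Delta+1)}$ and $\ell=\lceil2\Lambda/\beta\rceil$. Let $\Omega$ be the set of $v$ such that, for every vertex $b$,
$$\zeta_{B_\ell(b)}(v)\le1-2\beta\qquad\text{and}\qquad v(B_{3\ell}(b))\le2.\tag5$$
This Borel set is closed under lowering coordinates. By (3), every clique has weight less than 1 on $\Omega$.

Call $v$ *stable on $U$* if $P_W(v)\ge\beta P_{W\setminus b}(v)$ whenever $b\in W\subseteq U$. Such a $v$ is admissible on $U$, and $tv$ is stable on $U$ for $0\le t\le1$ by Lemma 9. Then (2) gives $P_{W\setminus b}(tv)\le(1+\Lambda tv_b)P_W(tv)$. Iterating, for $W\subseteq U$ and any set $F$,
$$P_{W\setminus F}(tv)\le e^{\Lambda t\,v(F)}P_W(tv).\tag6$$

**Lemma 11 (Screening).** Let $a\in U$ and let $v$ be stable on $U\setminus a$. For some $j\ge2$, put $D=B_{j-1}(a)$ and $F=B_j(a)\setminus D$, and suppose $v(F)\le2/\ell$. Then for $0\le t\le1$,
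$$R_{a,U\cap D}(tv)\le R_{a,U}(tv)\le e^{\beta t}R_{a,U\cap D}(tv).$$

*Proof.* The first inequality follows from Lemma 9. For the second, delete $F$. The numerator of $R_{a,U}$ does not decrease, and by (6) its denominator grows by a factor of at most $e^{\beta t}$. After the deletion no edges leave $D$, so the factors outside $D$ cancel. ∎

**Lemma 12.** Every $v\in\Omega$ is stable on $V$.

*Proof.* We show $P_U\ge\beta P_{U\setminus a}$ by induction on $|U|$. By (5), one of the $\ell$ spheres of radius $j=2,\dots,\ell+1$ around $a$ has weight at most $2/\ell$. For this $j$ we have $D\subseteq B_\ell(a)$. The induction hypothesis lets us apply Lemma 11. Together with (4) and (5), it gives
$$v_aR_{a,U}(v)\le e^\beta(1-2\beta)\le1-\beta .$$
Now apply (2). ∎

### C.3 Bounding the window outside its domain

Let $L\ge1$, take $t_n$ from (1), and define
$$\Psi(v)=\prod_{n\ge1}P_V(t_nv).$$
The product converges locally uniformly on $\mathbb C^V$, because
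$$\sum_nt_n=\tfrac12(L\coth L-1)\in\big[\tfrac{L-1}2,\tfrac L2\big].\tag7$$
On $\Omega$, the function $\Psi$ is positive and nonincreasing in each coordinate. Fix a vertex $a$ and put $B=B_{6\ell}(a)$. Let $v^a$ and $v^B$ denote $v$ with its weights set to zero at $a$ and on $B$, respectively.

**Lemma 13.** If $v^a\in\Omega$ and $v\notin\Omega$, then
$$|\Psi(v)|\le\frac{6L}{\sqrt{1+v_a}}\,e^{-(1-2\beta^{1/4})L}\,\Psi(v^B).$$

*Proof.* Choose $j\in\{2\ell+1,\dots,3\ell\}$ so that the sphere $F$ of radius $j$ around $a$ has $v(F)\le2/\ell$. Put $D=B_{j-1}(a)$ and $\zeta=\zeta_D(v)$, so that $\zeta\ge v_a$ by (3). By Lemma 12, $v$ is stable on $V\setminus a$. Hence Lemma 11 applies with $U=V$. Throughout, $0\le t\le1$.

*Case 1: $\zeta\le1-2\beta$.* Every ball of radius $\ell$ that contains $a$ lies in $D$. So $v$ satisfies the first condition in (5). The second must then fail on a ball containing $a$, which gives $v(B)>2$. Lemma 11 and (4) give $tv_aR_{a,V}(tv)<1$. By (2) and Lemma 9,
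$$0<P_V(tv)\le(1-tv_a)P_{V\setminus a}(tv)\le e^{-2t}P_{V\setminus B}(tv).$$
By (7), $\Psi(v)\le e^{1-L}\Psi(v^B)$. This suffices, because $v_a\le1$.

*Case 2: $\zeta>1-2\beta$.* Put $\vartheta=tv_aR_{a,D}(tv)$. By Lemma 11, $P_V(tv)=P_{V\setminus a}(tv)(1-\mu\vartheta)$ for some $\mu\in[1,e^{\beta t}]$. Moreover,
$$|1-\mu\vartheta|\le\mu\big(|1-\vartheta|+1-\mu^{-1}\big)\le e^{\beta t}\big(|1-\vartheta|+\beta t\big).$$
Deleting $F$ and factorizing shows that $P_{V\setminus a}\le P_{D\setminus a}P_{V\setminus B}$ at $tv$. At the same point, $P_{D\setminus a}\le1$ and $P_{D\setminus a}|1-\vartheta|=|P_D|$. Lemma 10 and Cauchy–Schwarz now give
$$\frac{|P_V(tv)|}{P_{V\setminus B}(tv)}\le e^{\beta t}\big(|1-t\zeta|+\beta t\big)\le e^{3\beta t/2}\sqrt{(1-t\zeta)^2+\beta t}.$$
Choose $q\in\mathbb C$ with $|q|=\zeta$ and $\operatorname{Re}q=\zeta-\beta/2$. The square root then equals $|1-tq|$. Taking the product over $t=t_n$ and using (1) and (7),
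$$|\Psi(v)|\le e^{\beta L}\,|w_L(q)|\,\Psi(v^B).$$

Put $\sigma=\sqrt{1-q}$, so that $|\sigma|^4=(1-\zeta)^2+\beta$. Then
$$(\operatorname{Re}\sigma)^2=\tfrac12\big(|1-q|+\operatorname{Re}(1-q)\big)\le\max(1-\zeta,0)+\tfrac12\sqrt\beta+\tfrac14\beta\le2\sqrt\beta .$$
Also $1+v_a\le1+\zeta\le2+|\sigma|^2$, so $\min(L,1/|\sigma|)\le2L/\sqrt{1+v_a}$. We have $|\sinh(L\sigma)/\sigma|\le e^{L|\operatorname{Re}\sigma|}\min(L,1/|\sigma|)$ and $\sinh L\ge e^L/3$. The claim follows, since $\beta+\sqrt2\beta^{1/4}\le2\beta^{1/4}$. ∎

### C.4 Proof of Theorem 8

For $x\in\mathbb R^V$ write $v=(x_b^2)_{b\in V}$, and set
$$\psi(x)=\mathcal N^{-1/2}\,\Psi(v)1_\Omega(v),\qquad\mathcal N=\int\Psi(v)^21_\Omega(v)\,dx.$$
Here $0<\mathcal N<\infty$, and the first property holds by (3). To prove the second, fix $a$ and define
$$\mathcal I=\int_{\mathbb R^{V\setminus B}}\Psi(v^B)^21_\Omega(v^B)\,dx_{V\setminus B},$$
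with $\mathcal I=1$ if $B=V$.

*The Fourier tail.* Fix all coordinates except $x_a$. If $v^a\notin\Omega$, then $\psi$ vanishes on this line. Otherwise, by (2),
$$\Psi(v)=\Psi(v^a)\prod_n\big(1-x_a^2\,t_nR_{a,V}(t_nv^a)\big).$$
As $n\to\infty$, we have $t_nR_{a,V}(t_nv^a)\sim L^2/(\pi n)^2$. Comparison with the product formula for $\sinh$ shows that this entire function of $x_a$ has exponential type at most $L$. It lies in $L^2(\mathbb R)$ by Lemma 13, so its Fourier transform is supported in $[-L,L]$.

Only the part removed by $1_\Omega$ therefore contributes to frequencies $|\omega_a|>L$. By Plancherel and Lemma 13,
$$\mathcal N\int_{|\omega_a|>L}|\hat\psi|^2\le\int_{v^a\in\Omega,\ v\notin\Omega}\Psi(v)^2dx\le36\pi L^2\,2^{|B|}\,e^{-2(1-2\beta^{1/4})L}\,\mathcal I.\tag8$$
Here we used that the coordinates in $B\setminus a$ lie in $[-1,1]$.

*The normalization.* Let $B'=B_{12\ell}(a)$. Start from any $x_{V\setminus B}$ with $v^B\in\Omega$. Halve its coordinates on $B'\setminus B$, and choose arbitrary coordinates on $B$ with $x_b^2\le1/(4|B|L)$. Call the resulting weights $v'$.

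A ball in (5) that meets $B$ lies in $B'$, so its $v'$-weight is at most $\frac12+\frac14\le1-2\beta$. On the other balls the weights have not increased. So $v'\in\Omega$ by (3). By (6), (7) and monotonicity, $\Psi(v')\ge e^{-\Lambda/8}\Psi(v^B)$. Changing variables gives
$$\mathcal N\ge2^{-|B'|}\,(|B|L)^{-|B|/2}\,e^{-\Lambda/4}\,\mathcal I.\tag9$$

The sizes of $B$ and $B'$ are bounded in terms of $\Delta$ and $\beta$. By (8) and (9), the Fourier tail is at most $CL^Ce^{-2(1-2\beta^{1/4})L}$ with $C=C(\Delta,\beta)$. Choose $\beta$ with $2\beta^{1/4}\le\gamma/2$, and then choose $L_1$ large. ∎

## D Lower bounds for learning from dynamics

We treat the two cases of Theorem 3 together. Let $d=c^2\in\{1,2\}$ be the number of chosen targets in each block. Put $\Sigma_1=[-1,1]$ and
$$\Sigma_2=\operatorname{conv}\{(s_1,s_2,s_1s_2):s_1,s_2=\pm1\}=\{x\in\mathbb R^3:|x_1\pm x_2|\le1\pm x_3\}.$$
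A function of $\lambda$ has *spectrum in $X$* if it is a superposition of the exponentials $e^{-i\lambda\cdot x}$ with $x\in X$.

### D.1 Growth inside the error box

**Lemma 14.** Let $g$ be entire on $\mathbb C^d$. If $d=1$, assume $|g(z)|\le Ce^{T|\operatorname{Im}z|}$. If $d=2$, assume
$$|g(z)|\le C\exp\big(T_+|\operatorname{Im}(z_1+z_2)|+T_-|\operatorname{Im}(z_1-z_2)|\big),$$
where $T_\pm\ge0$ and $T_++T_-=T$. If $|g|\le1$ on $\mathbb R^d\setminus(-\epsilon,\epsilon)^d$, then $|g|\le e^{\epsilon T/\sqrt d}$ on $\mathbb R^d$.

*Proof.* Rescale so that $\epsilon=1$, and fix $\lambda\in(-1,1)^d$.

Consider a Laurent polynomial with real boundary values $Q(e^{i\phi})=q_0+q_1\cos(\phi-\phi_0)$, and suppose $s^2:=q_1^2-q_0^2>0$. It has two simple zeros $\xi_1,\xi_2$, both on the unit circle. With $s>0$ and a suitable labeling,
$$\frac1{Q(\xi)}=\frac i{2s}\left(\frac{\xi_1+\xi}{\xi_1-\xi}-\frac{\xi_2+\xi}{\xi_2-\xi}\right).$$
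So $1/Q$ is holomorphic in the unit disc and vanishes at $0$. Moreover $|\operatorname{Im}(1/Q)|\le h_Q$, where $h_Q$ is $1/(2s)$ times the sum of the Poisson kernels at $\xi_1$ and $\xi_2$. The harmonic function $h_Q$ is positive, and $h_Q(0)=1/s$.

For $j\le d$ define
$$F_j(e^{i\phi})=\frac{\lambda_j+\cos(\phi-\phi_j)}{1-\lambda_j^2}.$$
On the circle, $-1/(1+\lambda_j)\le F_j\le1/(1-\lambda_j)$. So adding to $\lambda_j$ any real number with the sign of $F_j$ and modulus at least $1/|F_j|$ gives a point outside $(-1,1)$.

For $d=1$, put $z(\xi)=\lambda_1+1/F_1(\xi)$ and $h=Th_{F_1}$. Here $s^2=1/(1-\lambda_1^2)\ge1$, so $h(0)\le T$.

For $d=2$, choose the angles so that $\cos(\phi_1-\phi_2)=\lambda_1\lambda_2$, and put $Q_\pm=F_1\pm F_2$. The cross terms in $q_1^2-q_0^2$ cancel, so both $Q_\pm$ have
$$s^2=\frac1{1-\lambda_1^2}+\frac1{1-\lambda_2^2}\ge2.$$
Define $z(\xi)$ by $z_1\pm z_2=\lambda_1\pm\lambda_2+1/Q_\pm(\xi)$, and put $h=T_+h_{Q_+}+T_-h_{Q_-}$. Then $h(0)\le T/\sqrt2$, and
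$$z_1-\lambda_1=\frac{F_1}{F_1^2-F_2^2},\qquad z_2-\lambda_2=\frac{F_2}{F_2^2-F_1^2}.$$
At a point of the circle that is not a pole, take the index $j$ with the larger $|F_j|$. Then $z_j-\lambda_j$ has the sign of $F_j$ and modulus at least $1/|F_j|$.

In both cases $z(0)=\lambda$, and $z$ maps the circle, apart from finitely many points, into $\mathbb R^d\setminus(-1,1)^d$. The function $\log|g(z(\xi))|-h(\xi)$ is subharmonic and at most $\log C$. Lindelöf's principle gives $\log|g(\lambda)|\le h(0)$. ∎

### D.2 Concentration for one block

**Lemma 15.** Let $f\in L^2$ have spectrum in $T\Sigma_d$, with $T>0$. The fraction of $\int|f|^2$ lying outside $\{\lambda:|\lambda_j|\le\epsilon\text{ for }j\le d\}$ is at least $p(\epsilon T)$, where
$$p(u)=\tfrac1{30}(1+u)^{-2}e^{-2u/\sqrt d}.$$

*Proof.* For $d=2$ the region does not constrain $\lambda_3$. By Plancherel in $\lambda_3$, it suffices to treat each fixed frequency $x_3$. This leaves a function on $\mathbb R^2$ with spectrum in the rectangle $|x_1\pm x_2|\le T\pm x_3$. Functions in $L^2$ with this spectrum satisfy the growth condition of Lemma 14 with $T_\pm=(T\pm x_3)/2$.

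So in both cases we may take $f\in L^2(\mathbb R^d)$ with $\|f\|_2=1$, and its spectrum lies inside $[-T,T]^d$. Let $\varrho$ be its mass outside $[-\epsilon,\epsilon]^d$. Let $g$ be the convolution of $f$ with the uniform probability density on $[-1/T,1/T]^d$. The Fourier multiplier is at least $(\sin1)^d$ on the spectrum, so $\|g\|_2^2\ge(\sin1)^4>1/2$.

Put $\epsilon'=\epsilon+1/T$. Outside $(-\epsilon',\epsilon')^d$, Young's inequality bounds the mass of $g$ by $\varrho$, and Cauchy–Schwarz gives $|g|^2\le(T/2)^d\varrho$. Inside, we use Lemma 14. Altogether,
$$\tfrac12<\varrho+(2\epsilon')^d(T/2)^de^{2\epsilon'T/\sqrt d}\varrho\le2e^2(1+\epsilon T)^2e^{2\epsilon T/\sqrt d}\varrho .$$
Since $4e^2<30$, the lemma follows. ∎

### D.3 Proof of Theorem 3

*Reduction.* Set all coefficients outside the $n$ blocks to zero. For $d=2$, list the two chosen targets of each triangle first. Flip the sign of the third term and its coefficient if necessary, so that the product of the three terms is $+I$. All remaining terms commute, and their joint eigenvalues lie in $\Sigma_d^n$. Hence each entry of $e^{-itH(\lambda)}$ is a finite exponential sum with spectrum in $t\Sigma_d^n$. For $d=1$ this set is symmetric, so negative times are covered as well.

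Let $\nu$ range over the complete outcome sequences of the algorithm. Once $\nu$ is fixed, all experiments are determined. Apply the square root of the observed POVM element to each output state and take the tensor product. This gives a vector $f_\nu(\lambda)$ with
$$\Pr[\nu\mid\lambda]=\|f_\nu(\lambda)\|^2.$$
Its spectrum lies in $T\Sigma_d^n$, since $\Sigma_d$ is convex and contains $0$. These functions are defined for all real $\lambda$, and $\sum_\nu\|f_\nu(\lambda)\|^2\le1$.

*The prior.* Put $j=\lceil2\epsilon T\rceil+28$, $T'=T+9j$ and $p=p(\epsilon T')$. Since $\epsilon\le1/36$, we have $\epsilon T'\le3j/4$. As $j\ge28$, it follows that
$$p\ge\tfrac1{30}(1+j)^{-2}e^{-3j/2}\ge30e^{-2j}.$$
Let $\varphi(s)$ be the $L^2$-normalization of $(\sin(es)/(es))^j$. Its spectrum lies in $[-ej,ej]$. Before normalization, its mass outside $[-1,1]$ is at most $2e^{-2j}/(2j-1)$, and its mass on $|es|\le j^{-1/2}$ is at least $4/(3e\sqrt j)$. So $\varphi^2$ gives probability at most $5e^{-2j}$ to $|s|>1$.

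Draw the block coefficients independently from $\varphi^2$, and let $\Phi$ be the product of their functions $\varphi$. With probability at least $(1-p/2)^n$, all coefficients lie in $[-1,1]$. Because $[-1,1]^3\subseteq3\Sigma_2$, each $\Phi f_\nu$ is an $L^2$ function with spectrum in $T'\Sigma_d^n$.

*Tensorization.* Let $\mathsf P$ be the projection onto functions with spectrum in $T'\Sigma_d$. Let $\mathsf Q$ be multiplication by the indicator of the region in Lemma 15. That lemma says $\|\mathsf Q\mathsf P\|^2\le1-p$, and hence $\|(\mathsf Q\mathsf P)^{\otimes n}\|^2\le(1-p)^n$.

The set $W_\nu$ of parameters for which the output on $\nu$ is correct is a translate of the product region. Translations preserve spectra. So the success probability under the prior is
$$\sum_\nu\int_{W_\nu}\|\Phi f_\nu\|^2\le(1-p)^n\sum_\nu\int\|\Phi f_\nu\|^2\le(1-p)^n.$$
The worst-case success probability over $|\lambda_a|\le1$ is therefore at most
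$$\left(\frac{1-p}{1-p/2}\right)^n\le e^{-np/2}.$$
Finally $\epsilon T'\le(1+18\epsilon)\epsilon T+8$, which gives the stated bound. ∎

### D.4 Proofs of the corollaries

The upper bounds follow from Theorem 2, with a union bound for $T_{\rm all}$.

For the lower bounds, suppose the success probability in Theorem 3 is at least $1-\delta'$, where $\delta'\le1/2$. Then
$$c_0\,n\,(1+\epsilon T)^{-2}e^{-2(1+18\epsilon)\epsilon T/c}\le2\delta'.$$
Hence $T\ge(c-o(1))\ln(n/\delta')/(2\epsilon)$ as $\epsilon\to0$ and $n/\delta'\to\infty$.

For $T_{\rm each}$, take $n=1$ and $\delta'=d\delta$. For $T_{\rm all}$ in Corollary 4, a greedy choice gives $n\ge m/(\mathfrak d+1)$ targets with disjoint supports. Substituting this $n$ into Theorem 3 also gives the threshold statement. In Corollary 5, each term $Z_iZ_j$ forms an obstruction with $Z_i$ and $Z_j$, and there are no other obstructions. If there are $\Omega(N)$ such terms, a greedy choice gives $\Omega(N)$ of them with disjoint supports. ∎
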